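# Solving separable and submodular global minimization problems in an unknown orthonormal basis via a chain auxiliary function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies smooth global minimization problems whose structure is visible only in an unknown orthonormal basis. The distance term in the auxiliary function of Zhu and Ali is replaced by a chain of springs of decreasing stiffness. One local search on the new function recombines two points: in every hidden block, its output is in expectation almost as good as the better of the two. Consequently, a sum of $m$ uniformly smooth functions on orthogonal subspaces of fixed dimension $q$, with bounded minimizers, is minimized to expected error $\epsilon$ per block with $\epsilon^{-q/2-O(1)}$ gradient evaluations, whatever $m$ is. Under uniform nondegeneracy and growth conditions, $O(\log m)$ evaluations locate the unique global minimizer, even if the blocks interact weakly. We also treat nonlinear constraints on single blocks, and a fixed number of separable constraints linking sufficiently many blocks. Finally, the same local search minimizes any smooth function that is submodular in an unknown orthonormal basis, at a dimension-free polynomial rate, over the box between two given ordered points at which the gradient points outward.

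*Keywords:* Global minimization; Auxiliary function method; Separable problem; Submodular function; Complexity

## 1. Introduction

We are concerned with the smooth problem

$$(P)\quad \begin{cases}\min f(x)\\ \text{s.t. } g_i(x)\le 0,\ i\in I,\\ \phantom{\text{s.t. }} h_j(x)=0,\ j\in J,\end{cases}$$

in $R^n$, and with the global minimization of an unconstrained function $F$. An example is $F=f+\alpha p$, where $p=\sum_i\max^2\{0,g_i\}+\sum_j h_j^2$ is the penalty term.

Auxiliary function methods, such as the filled function method [2], try to improve an incumbent $a$ by local searches on a modified objective. Zhu and Ali [1] add the term $k\|x-a\|$, and they identify a conflict. A large $k$ removes unwanted local minimizers, but it may also destroy the descent directions that lead to better ones [1, Theorems 4 and 5]. They therefore raise $k$ in steps. Their convergence proof counts only the event that a random starting point is already nearly optimal. It leaves open whether a pull toward the incumbent can provably do more than a restart.

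A natural test is the class

$$F(x)=\sum_{b=1}^m\varphi_b(P_bx),\tag{1}$$

where the $P_b$ are the projections of an *unknown* orthogonal decomposition $R^n=E_1\oplus\dots\oplus E_m$. If a local search solves each block independently with probability $\rho$, multistart needs $\rho^{-m}$ searches on average.

Several approaches to such functions are known. With known blocks, one can assemble the best parts of several solutions [3]. Unknown directions can be recovered from Hessians [4], but each Hessian costs $n$ gradients. Langevin dynamics needs no basis, but its relaxation time is exponential in the ratio of barrier height to temperature [5].

The class (1) has also been proposed as a source of quantum advantage. Leng, Zheng and Wu [6] solve rotated sums of double wells with $\tilde O(n^3)$ quantum function queries, and report superpolynomial scaling for general-purpose classical solvers. Herman et al. [7] give polynomial quantum bounds for block-separable functions, and compare them with both general-purpose and structure-aware classical methods.

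Among strongly coupled functions, the submodular ones can be minimized approximately in polynomial time [8,9]. Those algorithms work with coordinates and so need the basis.

In this paper we construct one auxiliary function that handles both classes without identifying the basis. The results are as follows.

- One local search selects the better of two points in all hidden blocks at once, up to a small expected error (Theorem 3). The number of restarts thus drops from $\rho^{-m}$ to about $\rho^{-1}$ (Theorem 5).
- For blocks of bounded dimension, the number of gradient evaluations for a fixed error per block does not depend on $n$ (Corollary 2). This extends to $(P)$ with constraints on single blocks and, when $m$ is large, a few linking constraints (Theorem 7).
- Under nondegeneracy and growth conditions, the global minimizer is located with $O(\log m)$ gradient evaluations, even under a weak interaction whose strength does not decrease with $m$ (Theorem 6).
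- A function with $L$-Lipschitz gradient that is submodular in an unknown orthonormal basis is minimized between two suitable points $a,y$ with $O((L\|y-a\|^2/\epsilon)^5)$ gradient evaluations (Theorem 4).

To our knowledge, these are the first bounds for either class, in an unknown basis, that are polynomial in the accuracy and at most logarithmic in the dimension.

The mechanism has precedents. Coupled copies of a local search appear in [10]. In reaction–diffusion equations, the phase of lower energy invades the other [11,12]. Threshold saturation in spatially coupled codes [13] rests on the same effect, and Theorem 1 is a relative of the conserved-energy and shift arguments in [14,15]. Our contribution is the tapered chain, which turns this effect into an inequality valid for every smooth function, and its use for hidden blocks and hidden orders.

Section 2 introduces the auxiliary function. Section 3 analyzes one local search and states the method. Section 4 proves the complexity bounds, and Section 5 applies them to test problems.

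## 2. Auxiliary function and its properties

Norms are Euclidean. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Fix $L>0$, an incumbent $a$ and an integer $N\ge1$. For a chain $X=(x_1,\dots,x_N)$ of points of $R^n$, put

$$x_0=a,\qquad d_j=x_j-x_{j-1},\qquad d_{N+1}=0,\qquad k_j=2L(N+1-j).$$

The auxiliary function is

$$T(X)=\sum_{j=1}^N F(x_j)+Q(X),\qquad Q(X)=\frac12\sum_{j=1}^N k_j\|d_j\|^2.\tag{2}$$

One end of the chain is tied to the incumbent, and the end $x_N$ is free. The gradient of $T$ has components

$$r_j=\nabla F(x_j)+k_jd_j-k_{j+1}d_{j+1}.\tag{3}$$

**Theorem 1.** *If $F$ is $L$-smooth, then every chain satisfies*

$$F(x_N)\le\min_{0\le i\le N}F(x_i)+\frac{\|\nabla T(X)\|^2}{2L}.$$

**Proof.** By smoothness and (3),

$$\begin{aligned}F(x_j)-F(x_{j-1})&\le\nabla F(x_j)\cdot d_j+\tfrac L2\|d_j\|^2\\&=r_j\cdot d_j+k_{j+1}\,d_{j+1}\cdot d_j-\left(k_j-\tfrac L2\right)\|d_j\|^2.\end{aligned}\tag{4}$$

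We have $r_j\cdot d_j\le\|r_j\|^2/(2L)+L\|d_j\|^2/2$ and $2d_{j+1}\cdot d_j\le\|d_{j+1}\|^2+\|d_j\|^2$. Since $k_{j+1}/2+L=k_j/2$, the right side of (4) is at most

$$\frac{\|r_j\|^2}{2L}+\frac{k_{j+1}}2\|d_{j+1}\|^2-\frac{k_j}2\|d_j\|^2.$$

Sum over $j=i+1,\dots,N$ and use $k_{N+1}=0$. □

So the free end of a stationary chain is never worse than the incumbent. No comparison of function values enters (2), and therefore $T$ splits whenever $F$ does.

**Corollary 1.** *If $F$ is $L$-smooth and of the form (1), and $\nabla T(X)=0$, then $\varphi_b(P_bx_N)\le\min_i\varphi_b(P_bx_i)$ for every $b$.*

**Proof.** $T$ is the sum of the auxiliary functions of the $\varphi_b$, and each of them is stationary. Apply Theorem 1. □

Next, fix an orthonormal basis. Let $\le$, $\wedge$ and $\vee$ denote the coordinatewise order, minimum and maximum in that basis, and let $[a,y]=\{x:a\le x\le y\}$. The function $F$ is *submodular* in the basis if

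$$\partial_iF(x')\le\partial_iF(x)\quad\text{whenever } x\le x' \text{ and } x,x' \text{ have the same } i\text{-th coordinate}.\tag{5}$$

For $C^2$ functions, this says that the mixed second derivatives are nonpositive. In this case the free end can be compared with a whole box.

**Theorem 2.** *Let $F$ be $L$-smooth and submodular, and let $a\le x_1\le\dots\le x_N$. Then*

$$F(x_N)\le\min_{u\in[a,x_N]}F(u)+\frac{\|\nabla T(X)\|^2}{2L}.$$

**Proof.** Given $u\in[a,x_N]$, put $v_j=x_j\vee u$, $e_j=v_j-v_{j-1}$ and $e_{N+1}=0$. Then $v_0=u$, $v_N=x_N$ and $0\le e_j\le d_j$.

In any coordinate where $e_j$ is positive, $v_j$ agrees with $x_j$ and $e_{j+1}$ agrees with $d_{j+1}$. Hence (5) and (3) give

$$\nabla F(v_j)\cdot e_j\le\nabla F(x_j)\cdot e_j\le r_j\cdot e_j+k_{j+1}\,e_{j+1}\cdot e_j-k_j\|e_j\|^2.$$

So $F(v_j)-F(v_{j-1})$ is at most the right side of (4) with $e$ in place of $d$. The rest of the proof of Theorem 1 applies unchanged. □

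## 3. Auxiliary function method

We minimize $T$ by the proximal gradient iteration

$$2L(x_j^{t+1}-x_j^t)+\nabla F(x_j^t)+\nabla_{x_j}Q(X^{t+1})=0,\qquad j=1,\dots,N.\tag{6}$$

This is a tridiagonal linear system with scalar coefficients. One iteration takes $N$ gradient evaluations and $O(Nn)$ arithmetic operations. Write $\Gamma(x)=x-\nabla F(x)/(2L)$.

**Lemma 1.** *Each $x_j^{t+1}$ is a convex combination of $a,\Gamma(x_1^t),\dots,\Gamma(x_N^t)$, with weights depending only on $j$ and $N$.*

**Proof.** After division by $2L$, the matrix of (6) depends only on $N$. It is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries, so its inverse is nonnegative. The $j$-th right side is $\Gamma(x_j^t)$, plus $Na$ when $j=1$. If all the $\Gamma(x_j^t)$ equal $a$, the solution is the constant chain $a$. So the weights sum to one. □

**Procedure** $\mathrm{Pull}(a,y,M)$. For an integer $M\ge1$, let $N=M^2$ and $K=6M^3$. Draw $\tau$ uniformly from $\{2,\dots,K+1\}$. Run (6) from $X^0=(y,\dots,y)$ and return $x_N^\tau$.

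The procedure uses at most $7M^5$ gradient evaluations and no function values.

**Definition 1.** Let $E$ be a subspace with orthogonal projection $P$. Let $\varphi:E\to R$ be $L$-smooth and bounded below. The pair $(E,\varphi)$ is a *$\gamma$-block* of $F$ if

$$\|P\nabla F(x)-\nabla\varphi(Px)\|\le\gamma\quad\text{for all }x.$$

We write $\psi=\varphi-\inf\varphi$.

Each term of (1) that is $L$-smooth and bounded below is a $0$-block. The definition restricts neither $\dim E$ nor the rest of $F$.

**Theorem 3.** *Let $z=\mathrm{Pull}(a,y,M)$. For every $\gamma$-block of $F$,*

$$\mathbb E\,\psi(Pz)\le\min\{\psi(Pa),\psi(Py)\}+\frac{2W}M+\frac{10M^3\gamma^2}L,$$

*where $W=\psi(Pa)+\psi(Py)+2L\|Pa-Py\|^2$.*

**Proof.** In this proof, write $a,y$ for $Pa,Py$, and let $D=\|a-y\|$. Let $U^t=(Px_j^t)_j$, $\Phi(U)=\sum_j\psi(u_j)$ and $T=\Phi+Q\ge0$. Projecting (6) gives

$$2L\delta^t+\nabla\Phi(U^t)+e^t+\nabla Q(U^{t+1})=0,\tag{7}$$

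where $\delta^t=U^{t+1}-U^t$ and $\|e^t\|^2\le N\gamma^2$.

*The first step.* By (7), $U^1$ minimizes the convex model

$$\widetilde T(V)=\Phi(U^0)+(\nabla\Phi(U^0)+e^0)\cdot(V-U^0)+L\|V-U^0\|^2+Q(V).$$

Smoothness and Young's inequality give

$$T(V)-\frac{N\gamma^2}{2L}\le\widetilde T(V)\le T(V)+2L\|V-U^0\|^2+\frac{N\gamma^2}{2L}.$$

Take $v_j=a+\min\{j/M,1\}(y-a)$. Then

$$Q(V)\le MLD^2,\quad \|V-U^0\|^2\le\frac{MD^2}3,\quad \Phi(V)\le N\psi(y)+M\Big(\psi(a)+\frac{LD^2}8\Big).$$

Since $\widetilde T(U^1)\le\widetilde T(V)$, it follows that

$$\frac{T(U^1)}N\le\psi(y)+\frac{\psi(a)+2LD^2}M+\frac{\gamma^2}L\le W+\frac{\gamma^2}L.\tag{8}$$

*The later steps.* By the smoothness of $\Phi$, the convexity of $Q$ and (7),

$$T(U^{t+1})-T(U^t)\le-(2L\delta^t+e^t)\cdot\delta^t+\frac L2\|\delta^t\|^2\le-L\|\delta^t\|^2+\frac{N\gamma^2}{2L}.\tag{9}$$

Equation (7) also gives $\|\nabla T(U^{t+1})\|\le3L\|\delta^t\|+\sqrt N\gamma$. Therefore

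$$\frac{\|\nabla T(U^{t+1})\|^2}{2L}\le6L\|\delta^t\|^2+\frac{2N\gamma^2}L\le6\big(T(U^t)-T(U^{t+1})\big)+\frac{5N\gamma^2}L.$$

Average over $t=1,\dots,K$, and use $T\ge0$ and (8):

$$\mathbb E\,\frac{\|\nabla T(U^\tau)\|^2}{2L}\le\frac WM+\frac{6M^2\gamma^2}L.\tag{10}$$

Finally, $\min_{0\le i\le N}\psi(u_i^\tau)\le\min\{\psi(a),T(U^\tau)/N\}$. By (8) and (9),

$$\frac{T(U^\tau)}N\le\psi(y)+\frac WM+\frac{4M^3\gamma^2}L.$$

Theorem 1, applied to $\psi$, and (10) complete the proof. □

Theorem 3 removes the conflict described in the introduction. With one setting of the parameters, and up to the stated error, the procedure discards the blocks of $y$ that are worse than the incumbent's and retains the gain from those that are better.

For submodular functions, a single call suffices.

**Theorem 4.** *Let $F$ be $L$-smooth and submodular in some orthonormal basis. Suppose that, in this basis, $a\le y$ and $\nabla F(a)\le0\le\nabla F(y)$. Then $z=\mathrm{Pull}(a,y,M)$ lies in $[a,y]$, and*

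$$\mathbb E\,F(z)\le\min_{[a,y]}F+\frac{5L\|y-a\|^2}M.$$

**Proof.** (1) *The chains decrease with $t$.* By (5) and smoothness, $\Gamma$ preserves the order. Since $\Gamma(a)\ge a$ and $\Gamma(y)\le y$, it maps $[a,y]$ into itself. By Lemma 1, all iterates lie in $[a,y]$, and the map $X^t\mapsto X^{t+1}$ preserves the order. Hence $X^0\ge X^1\ge\cdots$.

(2) *Each chain increases with $j$.* This holds for $X^0$. Suppose that it holds for $X^t$, and put $w_j=\Gamma(x_j^t)$ and $w_0=a$. Then $w_0\le w_1\le\dots\le w_N$.

Work in one coordinate, and let $\beta_j=k_jd_j^{t+1}$, with $\beta_{N+1}=0$ and $\beta_0=\beta_1$. The first equation of (6) and the differences of consecutive equations read

$$2Ld_j^{t+1}+(\beta_j-\beta_{j+1})+(\beta_j-\beta_{j-1})=2L(w_j-w_{j-1})\ge0.$$

At a negative minimum of $\beta_1,\dots,\beta_N$, the left side would be negative. So all $d_j^{t+1}\ge0$.

(3) *For every $V\le X^0$, we have $T(X^t\wedge V)\le T(V)$.* Let $S(X)=X+\nabla Q(X)/(2L)$, which is an affine map, and apply $\Gamma$ to chains pointwise. Then $\nabla T=2L(S-\Gamma)$ and $S(X^{t+1})=\Gamma(X^t)$.

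We have $S(X^t)\ge\Gamma(X^t)$. For $t=0$ this holds because $\nabla T(X^0)\ge0$, and for $t\ge1$ it follows from part (1). So every $Y$ on the segment from $X^t$ to $X^{t+1}$ satisfies $S(Y)\ge\Gamma(X^t)\ge\Gamma(Y)$, that is, $\nabla T(Y)\ge0$.

As $Y$ runs along these segments, a coordinate of $Y\wedge V$ moves only while it equals that of $Y$, and it then decreases. The function $T$ is submodular in its $nN$ coordinates. So the partial derivative of $T$ in such a coordinate is at least as large at $Y\wedge V$ as at $Y$, and is nonnegative. Thus $T(Y\wedge V)$ never increases. Its initial value is $T(V)$.

(4) *Conclusion.* Let $D=\|y-a\|$. Let $x^*$ minimize $F$ on $[a,y]$, and normalize $F(x^*)=0$. Since $\Gamma(x^*)\in[a,y]$, we must have $\nabla F(x^*)=0$. Hence $0\le F\le LD^2/2$ on $[a,y]$.

The chain $v_j=a+\min\{j/M,1\}(x^*-a)$ has $T(V)\le\frac32MLD^2$. By part (3), some point $u=x_j^\tau\wedge v_j$ has $F(u)\le3LD^2/(2M)$. By part (2), $u\in[a,x_N^\tau]$.

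Estimate (10) holds here with $E=R^n$, $\psi=F$ and $\gamma=0$, because its proof used nonnegativity only at $a$, $y$ and the iterates. Since $W\le3LD^2$, Theorem 2 gives the result. □

For separable problems, we combine many samples in a knockout tournament. The samples may be random points, or the results of local searches from random points.

**Algorithm** (*Chain Auxiliary Function Method*).

*Step* 1. Choose integers $M,H\ge1$. Draw $R=2^H$ independent samples $y_1,\dots,y_R$ from one distribution. Set $\ell=1$.

*Step* 2. Split the current list into consecutive pairs. Replace each pair $(a,y)$ by $\mathrm{Pull}(a,y,\ell^2M)$.

*Step* 3. If one point $z$ remains, output it. Otherwise set $\ell=\ell+1$ and go to Step 2.

The number of gradient evaluations is at most

$$\sum_{\ell=1}^H R\,2^{-\ell}\cdot7(\ell^2M)^5=O(RM^5).\tag{11}$$

## 4. Convergence of the algorithm

**Theorem 5.** *Consider a $\gamma$-block of $F$. Suppose that, for some $A\ge1$, $\Delta>0$ and $o\in E$,*

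$$\mathbb E\,\psi(Py_1)\le\Delta,\qquad L\|u-o\|^2\le A(\psi(u)+\Delta)\quad\text{for all }u\in E.$$

*Let $0<\theta\le1$, $M\ge256A/\theta$ and $\gamma^2\le\theta L\Delta/(20M^3H^7)$. Then*

$$\mathbb E\,\psi(Pz)\le\mathbb E\min_{1\le i\le R}\psi(Py_i)+\theta\Delta.\tag{12}$$

*In particular, put $\epsilon=\theta\Delta$. If $\Pr\{\psi(Py_1)\le\epsilon\}\ge\rho>0$ and $R\ge1+\rho^{-1}\ln(1/\theta)$, then $\mathbb E\,\psi(Pz)\le3\epsilon$.*

**Proof.** Let $\iota$ be the index of the best sample for this block, with ties broken uniformly at random. Condition on $\iota=i$. By symmetry, the conditional expectation of $\sum_j\psi(Py_j)$ is at most $R\Delta$, and the terms with $j\ne i$ have equal expectations. So every term has conditional expectation at most $R\Delta/(R-1)\le2\Delta$.

Put

$$\epsilon_\ell=\frac{76A\Delta}{\ell^2M}+\frac{10\ell^6M^3\gamma^2}L.$$

The hypotheses give $\sum_{\ell\le H}\epsilon_\ell\le\theta\Delta\le\Delta$.

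Suppose that both inputs of a call in round $\ell$ have conditional expectation of $\psi$ at most $3\Delta$. Then that of $W$ is at most $6\Delta+32A\Delta\le38A\Delta$. By Theorem 3, the expectation at the output exceeds that at either input by at most $\epsilon_\ell$.

By induction, all points after round $\ell$ have expectation at most $2\Delta+\epsilon_1+\dots+\epsilon_\ell\le3\Delta$. So the estimate applies to every call. Following the calls from $y_i$ to $z$, and averaging over $i$, proves (12).

For the last statement, the minimum in (12) is at most $\epsilon$ unless $y_2,\dots,y_R$ all fail. In that case it is at most $\psi(Py_1)$. Its expectation is therefore at most $\epsilon+(1-\rho)^{R-1}\Delta\le2\epsilon$. □

Theorem 5 says that every block receives nearly its own best sample. Neither the number of blocks nor their dimensions appear. We first apply it without any nondegeneracy assumption.

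**Corollary 2.** *Let $F$ be $L$-smooth and of the form (1), with $\dim E_b\le q$. Suppose that each $\varphi_b$ has a global minimizer of norm at most $D$, and let $\kappa=LD^2/\epsilon\ge1$. Then*

$$O\big((86\kappa)^{q/2}\kappa^{10}\ln(2\kappa)\big)$$

*gradient evaluations yield a point $z$ with $\mathbb E\,F(z)\le\min F+4\epsilon m$. The implied constant is absolute.*

**Proof.** Apply the algorithm to $F+\epsilon\|x\|^2/(2D^2)$, which is $2L$-smooth and has the same decomposition. Draw the samples from $N(0,(D^2/q)I)$.

The minimum of each block rises by at most $\epsilon/2$, and the new blocks satisfy $\psi(u)\ge\epsilon\|u\|^2/(2D^2)-\epsilon/2$. So each has a minimizer $\tilde u$ of norm at most $D$, and $\psi(u)\le L\|u-\tilde u\|^2$. Theorem 5 applies with $o=0$, $\Delta=2LD^2$, $A=4\kappa$ and $\theta=1/(2\kappa)$. Thus $M=O(\kappa^2)$.

On the cube of half-side $D/\sqrt{\kappa q}$ about $\tilde u$, we have $\psi\le\epsilon$ and $\|u\|\le2D$. The Gaussian measure of this cube is at least $(2/(\pi\kappa))^{q/2}e^{-2q}\ge(86\kappa)^{-q/2}$. Now use (11). □

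For fixed $q$, order $\kappa^{q/2}$ evaluations are necessary already when $m=1$ [16]. So any number of hidden blocks can be solved for the cost of one, up to a fixed power of $\kappa$.

Next we locate the global minimizer itself, and allow the blocks to interact. Let $F(x)=\sum_b\varphi_b(P_bx)+G(x)$, with all functions of class $C^2$. Let $0<\mu\le L$, $0<r\le D$ and $\chi=\max\{2,L/\mu,D/r\}$. Assume the following for every $b$.

**(A1)** The function $\varphi_b$ is $L$-smooth and has a global minimizer $u_b$. With $v=u-u_b$,

$$\begin{aligned}\psi_b(u)&\ge\tfrac\mu2\|v\|^2&&\text{for all }u,\\ \nabla^2\varphi_b(u)&\succeq\mu I&&\text{for }\|v\|\le r,\\ v\cdot\nabla\varphi_b(u)&\ge\mu\|v\|^2&&\text{for }\|v\|\ge D/2.\end{aligned}$$

**(A2)** Everywhere, $\|P_b\nabla G\|\le\gamma$ and $\|\nabla^2G\|\le\mu/2$ in operator norm.

**(A3)** A sample $y$ satisfies $\Pr\{\psi_b(P_by)\le\mu r^2/24\}\ge\rho>0$, and $\Pr\{\|P_by-u_b\|>tD\}\le e^{-t}$ for $t\ge1$.

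**Theorem 6.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A3) with $\gamma\le\mu r(\chi\ln(3/\rho))^{-C}$, and let $0<\delta<1$ and $0<\eta\le r$. Then $F$ has a unique global minimizer. With probability at least $1-\delta$, a point within distance $\eta$ of it is found using at most*

$$\frac{\chi^C}\rho\ln^2\frac3\rho\,\ln\frac{3m}\delta+\Big\lceil4\chi\ln\frac{2r\sqrt m}\eta\Big\rceil$$

*samples and gradient evaluations.*

**Proof.** Run the algorithm with $L'=L^2/\mu$ in place of $L$. For $C$ large, Theorem 5 applies to every block with $o=u_b$, $A=2\chi^2$, $\Delta=3LD^2$ and $\epsilon=\mu r^2/24$. We may take $M=\chi^{O(1)}$ and $R=O(\rho^{-1}\ln\chi)$. The distance $Z=\|P_bz-u_b\|$ then satisfies $\mathbb EZ^2\le6\epsilon/\mu$, so $\mathbb EZ\le r/2$.

We next bound the tail of $Z$. In block $b$, the map $\Gamma$ sends $v$ to $v-\sigma(\nabla\varphi_b(u)+e)$, where $\sigma=\mu/(2L^2)$ and $\|e\|\le\gamma\le\mu r/4$. If $\|v\|\le D/2$, the image has norm at most $D$. Otherwise, by (A1), its norm is at most

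$$\left(1-\tfrac34\sigma\mu\right)\|v\|+\sigma\gamma\le\|v\|.$$

Lemma 1 now gives $Z\le\max\{D,\max_i\|P_by_i-u_b\|\}$. With $D'=D(1+\ln R)$, it follows from (A3) that $\Pr\{Z>D'(1+t)\}\le e^{-t}$ for $t\ge0$.

By Bernstein's inequality for subexponential variables [17, Section 2.8], the mean of $\nu$ independent copies of $Z$ exceeds $r$ with probability at most $2\exp(-c\nu r^2/D'^2)$, where $c>0$ is absolute. Take $\nu=O((D'/r)^2\ln(3m/\delta))$ independent runs and average their outputs. With probability at least $1-\delta$, the average lies in

$$\mathcal B=\{x:\|P_bx-u_b\|\le r\text{ for all }b\}.$$

The function $F$ is coercive, so it has a global minimizer $x^*$. Replacing its $b$-th block by $u_b$ shows that $v=P_bx^*-u_b$ satisfies $\mu\|v\|^2/2\le\gamma\|v\|$. Hence every global minimizer lies in $\mathcal B$. On $\mathcal B$ we have $\frac\mu2I\preceq\nabla^2F\preceq\frac{3L}2I$, so $x^*$ is unique.

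The step $x\mapsto x-\nabla F(x)/(2L)$ maps $\mathcal B$ into itself, because $(1-\mu/(2L))r+\gamma/(2L)\le r$. It contracts distances in $\mathcal B$ by the factor $1-\mu/(4L)$. Since $\mathcal B$ has diameter $2r\sqrt m$, iterating it from the average accounts for the second term of the bound. □

We now return to problem $(P)$. Let $f=\sum_bf_b(P_bx)$, with $\dim E_b\le q$. The constraints are given in two groups.

- Each *local* constraint depends on one block. Their penalty term is $p_0(x)=\sum_bp_b(P_bx)$, with $p_b\ge0$.
- The $s$ *linking* constraints read $c(x)=m^{-1}\sum_bc_b(P_bx)\in\mathcal K$. Here $\mathcal K\subset R^s$ is a product of factors $(-\infty,0]$ and $\{0\}$.

Assume that $|f_b|\le B$, $\|c_b\|\le B$ and $p_b(u)\ge\|u\|^2/B-B$. Assume also that $c_b$ and the first derivatives of $f_b,p_b,c_b$ are $B$-Lipschitz. Let $(P)$ be feasible, with global minimizer $x^*$ and value $f^*$.

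Such problems have a small duality gap per block [18]. We cannot round a dual solution block by block, since the blocks are unknown, so we break ties by a random linear term.

**Theorem 7.** *There is a constant $C=C(q,s,B)$ with the following property. Let $0<\epsilon\le1/2$, and suppose that $s=0$ or $m\ge\epsilon^{-C}$. Then $\epsilon^{-C}$ evaluations of $f,p_0,c$ and their derivatives yield a point $z$ with*

$$\mathbb E\,\frac{f(z)-f^*}m\le C\epsilon,\qquad \mathbb E\Big[\frac{p_0(z)}m+\operatorname{dist}(c(z),\mathcal K)\Big]\le C\epsilon.$$

**Proof.** Implied constants depend only on $q,s,B$. Let $\alpha=1/\epsilon$, and let $\Lambda$ be the set of vectors of norm at most $\alpha$ in the polar cone of $\mathcal K$. Then $\max_{\lambda\in\Lambda}\lambda\cdot v=\alpha\operatorname{dist}(v,\mathcal K)$. Choose an $\epsilon^7$-net $\Lambda_0\subset\Lambda$ of size $O(\epsilon^{-8s})$.

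Draw $\xi\sim N(0,\epsilon^2I)$ and put $\xi_b=P_b\xi$. For each $\lambda\in\Lambda_0$, run the algorithm with standard Gaussian samples on

$$F_\lambda(x)=f(x)+\alpha p_0(x)+m\lambda\cdot c(x)+\xi\cdot x.$$

Among the outputs $z^\lambda$, return the one with the least value of

$$\Psi=(f+\alpha p_0)/m+\alpha\operatorname{dist}(c,\mathcal K).$$

(1) *Accuracy of the runs.* Let $V_{b,\lambda}(\xi_b)$ be the minimum of the $b$-th block of $F_\lambda$, and let $\psi_{b,\lambda}$ be the excess over it. The growth of $p_b$ and comparison with $P_bx^*$ give

$$|V_{b,\lambda}|=O\big(\alpha(1+\|\xi_b\|^2)\big),\qquad \|u\|^2=O\big(1+\|\xi_b\|^2+\psi_{b,\lambda}(u)\big).\tag{13}$$

Given $\xi$, Theorem 5 therefore applies with $\gamma=0$, $L=O(\alpha)$, $A=O(\alpha)$ and $\Delta_b=O(\alpha(1+\|\xi_b\|^2))$.

Put $\epsilon'=\epsilon^7/|\Lambda_0|$. If $\|\xi_b\|\le1$, a sample is $\epsilon'$-optimal in block $b$ with probability $\Omega((\epsilon'/\alpha)^{q/2})$. So some $M,R=\epsilon^{-O(1)}$ give expected excess at most $3\epsilon'$ in all such blocks. In the other blocks, (12) bounds the expected excess by $2\Delta_b$. By the Gaussian tail bound, this event contributes $O(\epsilon')$ after averaging over $\xi$.

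Let $\bar\psi_\lambda=m^{-1}\sum_b\psi_{b,\lambda}(P_bz^\lambda)$. Summing over the net gives

$$\mathbb E\max_{\lambda\in\Lambda_0}\bar\psi_\lambda=O(\epsilon^7).\tag{14}$$

(2) *Near-minimizers are close together.* This part is needed only when $s>0$. Let $t=\epsilon^5$, and abbreviate $V=V_{b,\lambda}$ and $\psi=\psi_{b,\lambda}$. Define

$$\sigma_{b,\lambda}=\sum_e\big[2V(\xi_b)-V(\xi_b+te)-V(\xi_b-te)\big],$$

where $e$ runs over an orthonormal basis of $E_b$. For all $u$, we have $V(\xi_b\pm te)\le V(\xi_b)+\psi(u)\pm te\cdot u$. Applying this to two points with opposite signs and summing over $e$ gives

$$t\|u-u'\|\le q(\psi(u)+\psi(u'))+\sigma_{b,\lambda}.\tag{15}$$

Differentiating the Gaussian density and using (13) shows that $w\mapsto\mathbb EV(\xi_b+w)$ has second derivatives $O(\alpha/\epsilon^2)$ for $\|w\|\le1$. Hence $\mathbb E\sigma_{b,\lambda}=O(\alpha t^2/\epsilon^2)=O(\epsilon^7)$.

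For fixed $\lambda$, the $\sigma_{b,\lambda}$ are independent and have variance $O(\alpha^2)$. Their mean $\bar\sigma_\lambda$ thus satisfies

$$\mathbb E\max_{\lambda\in\Lambda_0}\bar\sigma_\lambda=O\big(\epsilon^7+\alpha\sqrt{|\Lambda_0|/m}\big)=O(\epsilon^7).\tag{16}$$

(3) *Duality.* Let $\lambda^*$ maximize the concave function $m^{-1}\min_xF_\lambda(x)$ over $\Lambda$. By Danskin's formula and the optimality condition, there is a vector

$$v^*\in\frac1m\sum_b\operatorname{conv}\{c_b(u):\psi_{b,\lambda^*}(u)=0\}\quad\text{with}\quad\lambda^*\cdot v^*=\alpha\operatorname{dist}(v^*,\mathcal K).$$

Take $\lambda\in\Lambda_0$ within $\epsilon^7$ of $\lambda^*$. Every $u$ in the display has $\psi_{b,\lambda}(u)\le2B\epsilon^7$. So (14)–(16) show that $\omega=\|c(z^\lambda)-v^*\|$ satisfies $\mathbb E\omega=O(\epsilon^7/t)=O(\epsilon^2)$. When $s=0$, we have $\omega=0$.

Moreover,

$$\alpha\operatorname{dist}(c(z^\lambda),\mathcal K)\le\lambda\cdot c(z^\lambda)+2\alpha\omega+B\epsilon^7.$$

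Since $\min F_\lambda\le F_\lambda(x^*)\le f^*+\xi\cdot x^*$, we obtain

$$\Psi(z^\lambda)\le\frac{f^*}m+\frac{\xi\cdot(x^*-z^\lambda)}m+\bar\psi_\lambda+2\alpha\omega+B\epsilon^7.$$

By (13), (14) and the Cauchy–Schwarz inequality, the second term has expectation $O(\epsilon)$. Thus the returned point satisfies $\mathbb E\Psi(z)\le f^*/m+O(\epsilon)$. This gives the first bound. The second follows because $(f(z)-f^*)/m\ge-2B$. □

## 5. Test problems

This section applies the theorems to three standard families. In each, $u=Ux$ for an unknown orthogonal matrix $U$.

*Rotated Rastrigin-type functions.* Let $F=\sum_iw(u_i)$, where $w$ is a fixed $C^2$ function. Assume that $w''$ is bounded, that $w$ has a unique global minimizer with positive second derivative, and that $\liminf_{|t|\to\infty}w'(t)/t>0$. Nothing is assumed about the depths or widths of the other wells.

With standard Gaussian samples, (A1)–(A3) hold with constants independent of $n$. Theorem 6 gives $O(\ln(n/\delta)+\ln(1/\eta))$ gradient evaluations for $n\ge2$. The same is true for blocks of any fixed dimension that satisfy (A1) with uniformly bounded minimizers. If $w$ has a second strict local minimizer, multistart gradient descent from these samples needs exponentially many restarts.

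*Rotated quartic double wells.* This is the type of instance considered in [6]. Let $w$ be a fixed quartic with positive leading coefficient and a unique nondegenerate global minimizer. Take $D_0$ to be a large constant multiple of $\sqrt{\ln(n/\delta)}$, and continue $w$ outside $[-D_0,D_0]$ by its second-order Taylor polynomials. Theorem 6 applies to the modified function with $\chi=O(\ln(n/\delta))$.

With probability at least $1-\delta$, all hidden coordinates of all samples lie in $[-D_0,D_0]$. Gradient steps preserve this interval, so by Lemma 1 the method never sees the modification. For fixed $\delta$ and $\eta$, it therefore needs $(\ln n)^{O(1)}$ gradients.

Finite differences reproduce each gradient to any accuracy from $n+1$ exact function values. This gives $\tilde O(n)$ classical function evaluations, against the $\tilde O(n^3)$ quantum queries of [6].

*Strongly coupled wells.* Let

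$$F=\sum_iw_i(u_i)+\sum_{i<j}J_{ij}(u_i-u_j)^2,\qquad J_{ij}\ge0.$$

Suppose that $F$ is $L$-smooth and that $w_i'(-D)\le0\le w_i'(D)$ for all $i$. The $w_i$ are otherwise arbitrary. Given the two points $\pm DU^{\mathrm T}(1,\dots,1)^{\mathrm T}$, Theorem 4 minimizes $F$ over the box between them to expected error $\epsilon n$. For $\epsilon\le LD^2$, it uses $O((LD^2/\epsilon)^5)$ gradient evaluations.

## 6. Conclusions

A pull toward the incumbent, transmitted through a tapered chain, makes a local search select minimizers by their values. The selection takes place in every orthogonal block at once, and for submodular functions it extends over a whole box. This yields global guarantees in which the number of gradient evaluations is independent of the dimension, or logarithmic in it, although the basis is never identified.

The results require orthogonal blocks, or the two bracketing points in the submodular case. The constants are large, the exponent five in (11) is not claimed to be optimal, and the practical performance of the method has not been tested.
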